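# Reduction of differential inclusions by counting strict minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamalapurkar, Dixon, and Teel showed that a countable collection of locally Lipschitz, regular functions can be used to delete directions from a differential inclusion without losing any solution. In this paper, their reduction theorem is proved in one paragraph, directly from the definitions. Each time at which a curve moves in a deleted direction is a strict local minimizer of one of countably many real functions, so there are only countably many such times. The argument needs neither absolute continuity nor Lebesgue's differentiation theorem. The associated weak chain rule and Lyapunov theorem are then derived under their original hypotheses, using standard facts.

## I. Introduction

Switching, friction, and discontinuous feedback lead to models in which the velocity is only known to lie in a set [1]. A Lyapunov test that examines every element of that set can fail because of directions that solutions follow for a negligible set of times. It is therefore useful to recognize such directions in advance.

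For locally Lipschitz, regular Lyapunov functions, Shevitz and Paden [2] and Bacciotti and Ceragioli [3] developed tests based on the Clarke gradient. The test in [3] keeps only those directions on which all Clarke subgradients of the Lyapunov function agree. Kamalapurkar, Dixon, and Teel [4] observed that the same pruning can be performed with any countable collection of locally Lipschitz, regular functions. Their reduction theorem [4, Sec. V], on which their stability theory rests, states that every solution of the original inclusion solves the pruned one. The underlying property of regular functions is also known as nonpathological behavior [5], [6] or path differentiability [7].

The proof in [4] follows [3, Lemma 1] and has three steps:

1. The composition of a locally Lipschitz function with a solution is locally absolutely continuous.
2. By Lebesgue's theorem, the composition is differentiable almost everywhere.
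3. Where the solution and the composition are both differentiable, a comparison of left and right difference quotients forces all subgradients to agree on the velocity.

The simplest earlier version known to the author is that of Davis, Drusvyatskiy, Kakade, and Lee [8, Sec. 5], which parallels the convex case in [9, Lemme 3.3]. It shortens the third step and retains the first two.

In this paper, the first two steps are eliminated. Where two subgradients disagree on the velocity, the difference quotients from the third step show that the composition, minus a linear function of rational slope, has a strict local minimum. Strict local minima can be counted. The earlier proofs are short once Lebesgue's theorem is granted, whereas the present proof is equally short with nothing granted beyond the countability of the rationals. It also applies to arbitrary curves and gives a countable exceptional set in place of a null set.

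The counting device is classical. It is the standard way to show that a real function has only countably many corners (see Young [10] and Saks [11, Ch. IX, §1]), and the countable exceptional set could also be deduced from that result. The contribution here is the use of this device in place of the measure theory in the proof of the reduction theorem.

Sections II–IV collect definitions. Section V contains the main theorem and its entire proof. Sections VI and VII recover the weak chain rule and the Lyapunov theorem of [4], and Section VIII concludes.

## II. Notation

Throughout, $\mathcal D\subseteq\mathbb R^n$ is open and connected, and $\Omega:=\mathcal D\times[0,\infty)$. The column vector obtained by stacking $a$ over $b$ is written $[a;b]$. The closed ball of radius $r$ about the origin is $\overline{\mathrm B}(0,r)$. The locally Lipschitz real functions on $\Omega$ form the set $\operatorname{Lip}(\Omega,\mathbb R)$, and $\dot V(x(t),t)$ is the derivative of $t\mapsto V(x(t),t)$. Finite sets are regarded as countable. A formula containing $\pm$ and $\mp$ stands for two formulas, one with the upper signs and one with the lower signs.

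## III. Differential inclusions

For a set-valued map $F:\Omega\rightrightarrows\mathbb R^n$, the object of study is
$$
\dot x\in F(x,t). \tag{1}
$$

**Definition 1.** Let $0\le t_0<T\le\infty$. A locally absolutely continuous $x:[t_0,T)\to\mathcal D$ is a *solution* to (1) if, for almost all $t$, the derivative $\dot x(t)$ exists and lies in $F(x(t),t)$. It is *complete* if $T=\infty$, and *maximal* if it cannot be continued as a solution beyond $T$. The inclusion *admits local solutions* if some solution starts from each $(x(t_0),t_0)\in\Omega$. △

## IV. Clarke gradients

The following notions are due to Clarke [12]. They are needed only at interior points of $\Omega$, since the single time $t=0$ affects none of the arguments.

**Definition 2.** For $U\in\operatorname{Lip}(\Omega,\mathbb R)$, an interior point $z$ of $\Omega$, and $v\in\mathbb R^{n+1}$, let
$$
U^\circ(z;v):=\limsup_{y\to z,\;h\downarrow0}\frac{U(y+hv)-U(y)}{h},\qquad
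U'(z;v):=\lim_{h\downarrow0}\frac{U(z+hv)-U(z)}{h}.
$$
The *Clarke gradient* is
$$
\partial U(z):=\{p\in\mathbb R^{n+1}\mid p^{\mathrm T}v\le U^\circ(z;v)\text{ for all }v\}.
$$
The function $U$ is *regular* if $U'(z;v)$ exists and equals $U^\circ(z;v)$ for all $z$ and $v$. △

Thus, by definition, a regular function satisfies
$$
U'(z;v)\ge p^{\mathrm T}v\qquad\text{for all }p\in\partial U(z)\text{ and all }v. \tag{2}
$$

**Remark 1.** In [4], $\partial U(z)$ is introduced as the closed convex hull of limits of gradients at nearby points. The two definitions are equivalent [12, Thm. 2.5.1], but (2) does not depend on this equivalence. If $z_k\to z$ and $\nabla U(z_k)\to p$, select $h_k\in(0,1/k)$ such that $(U(z_k+h_kv)-U(z_k))/h_k$ is within $1/k$ of $\nabla U(z_k)^{\mathrm T}v$. Letting $k\to\infty$ gives $p^{\mathrm T}v\le U^\circ(z;v)$, and this inequality passes to the closed convex hull.

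## V. Reduced differential inclusions

The reduction retains a direction only if, for each function in a given collection, all subgradients of that function agree on it.

**Definition 3** ([4]). For a collection $\mathcal U\subset\operatorname{Lip}(\Omega,\mathbb R)$ of regular functions, the *$\mathcal U$-reduced set-valued map* is
$$
\tilde F_{\mathcal U}(x,t):=\bigl\{q\in F(x,t)\ \big|\ p\mapsto p^{\mathrm T}[q;1]\text{ is constant on }\partial U(x,t)\text{ for each }U\in\mathcal U\bigr\}.\quad\triangle
$$

The last assertion of the following theorem is the reduction theorem of [4].

**Theorem 1.** *Let $F:\Omega\rightrightarrows\mathbb R^n$ be any set-valued map, and let $\mathcal U\subset\operatorname{Lip}(\Omega,\mathbb R)$ be a countable collection of regular functions. For any function $x:[t_0,T)\to\mathcal D$ with $t_0\ge0$, the set*
$$
E:=\bigl\{t\in(t_0,T)\ \big|\ \dot x(t)\text{ exists and lies in }F(x(t),t)\setminus\tilde F_{\mathcal U}(x(t),t)\bigr\}
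$$
*is countable. In particular, every solution to (1) satisfies $\dot x(t)\in\tilde F_{\mathcal U}(x(t),t)$ for almost all $t\in[t_0,T)$.*

*Proof.* Let $z(s):=[x(s);s]$, fix $t\in E$, and let $v:=\dot z(t)$. By Definition 3, there exist $U\in\mathcal U$, subgradients $p_-,p_+\in\partial U(z(t))$, and a rational number $r$ such that $p_-^{\mathrm T}v<r<p_+^{\mathrm T}v$. Since $z(t\pm h)=z(t)\pm hv+o(h)$ and $U$ is Lipschitz near $z(t)$,
$$
U(z(t\pm h))=U(z(t)\pm hv)+o(h)\qquad\text{as }h\downarrow0. \tag{3}
$$
By (3) and (2), the function $g(s):=U(z(s))-rs$ satisfies
$$
\lim_{h\downarrow0}\frac{g(t\pm h)-g(t)}{h}=U'(z(t);\pm v)\mp r\ \ge\ \pm\bigl(p_\pm^{\mathrm T}v-r\bigr)\ >\ 0 .
$$
Hence, $t$ is the unique minimizer of $g$ on some interval $(a,b)$ with rational endpoints. The quadruple $(U,r,a,b)$ therefore determines $t$. Since $\mathcal U\times\mathbb Q^3$ is countable, so is $E$. The last assertion follows from Definition 1, because countable sets are null. ∎

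**Remark 2.** The existence of $\dot x(t)$ for almost all $t$ is part of the hypothesis that $x$ is a solution. The earlier proofs additionally need differentiability of $t\mapsto U(x(t),t)$, for which they invoke Lebesgue's theorem even when $x$ is smooth. That differentiability is not used above. For regular functions, it is obtained in Section VI as a consequence of Theorem 1.

The following example shows that Theorem 1 is sharp in two respects.

**Example 1.** Let $\mathcal D=\mathbb R$, $F\equiv\{1\}$, and $x(t)=t$ on $[0,\infty)$. Given $S\subseteq(0,\infty)$, let $\mathcal U$ consist of the regular functions $U_\tau(x,t):=|x-\tau|$, $\tau\in S$. The set $\partial U_\tau(x,t)$ equals $[-1,1]\times\{0\}$ if $x=\tau$ and is a singleton otherwise. Consequently, $\tilde F_{\mathcal U}(x,t)$ is empty for $x\in S$ and equals $\{1\}$ elsewhere, so $E=S$. Every countable subset of $(0,\infty)$ thus occurs as an exceptional set. The choice $S=(0,\infty)$ shows that countability of $\mathcal U$ cannot be dropped, even for the almost-everywhere conclusion. △

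## VI. Generalized time derivatives

This section and the next derive the principal consequences of Theorem 1 given in [4]. They use two standard facts about a function $V\in\operatorname{Lip}(\Omega,\mathbb R)$, neither of which was needed above.

- **(A)** At each interior point $z$, the set $\partial V(z)$ is nonempty, compact, and convex, and $V^\circ(z;v)=\max_{p\in\partial V(z)}p^{\mathrm T}v$ [12, Prop. 2.1.2].
- **(B)** Along a solution, $t\mapsto V(x(t),t)$ is locally absolutely continuous, being a locally Lipschitz function of a locally absolutely continuous curve. It is therefore differentiable almost everywhere, and its increments are the integrals of its derivative [13, Thm. 7.20].

From here on, $F$ has compact values and $\mathcal U$ is as in Theorem 1. The values of $\tilde F_{\mathcal U}$ are cut out of those of $F$ by affine equations, so they are also compact.

**Definition 4** ([4]). The *$\mathcal U$-generalized derivative* of $V\in\operatorname{Lip}(\Omega,\mathbb R)$ is
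$$
\dot{\overline V}_{\mathcal U}(x,t):=
\begin{cases}
\displaystyle\min_{p\in\partial V(x,t)}\ \max_{q\in\tilde F_{\mathcal U}(x,t)}p^{\mathrm T}[q;1], & V\text{ regular},\\[2ex]
\displaystyle\max_{p\in\partial V(x,t)}\ \max_{q\in\tilde F_{\mathcal U}(x,t)}p^{\mathrm T}[q;1], & \text{otherwise},
\end{cases}
$$
where a maximum over the empty set is $-\infty$. △

The next result is the weak chain rule of [4, Sec. VI]. For nonregular $V$, the proof in [4] cites a chain rule from [14] (see also [15]), whose short argument is included here.

**Theorem 2.** *Let $F$ have compact values, let $\mathcal U$ be as in Theorem 1, let $V\in\operatorname{Lip}(\Omega,\mathbb R)$, and let $x$ be a solution to (1). For almost all $t$, the derivative $\dot V(x(t),t)$ exists and satisfies*
$$
\dot V(x(t),t)\in\bigl\{p^{\mathrm T}[q;1]\ \big|\ p\in\partial V(x(t),t),\ q\in\tilde F_{\mathcal U}(x(t),t)\bigr\}
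$$
*and*
$$
\dot V(x(t),t)\le\dot{\overline V}_{\mathcal U}(x(t),t).
$$

*Proof.* Let $z(t):=[x(t);t]$, and consider times $t>t_0$ at which $v:=\dot z(t)$ exists. By (A),
$$
J(t):=\{p^{\mathrm T}v\mid p\in\partial V(z(t))\}=\bigl[-V^\circ(z(t);-v),\ V^\circ(z(t);v)\bigr].
$$
Note that (3) uses only the Lipschitz property, so it holds for $V$.

If $V$ is regular, (3) shows that the endpoints of $J(t)$ are the left and right derivatives of $V\circ z$ at $t$. Theorem 1, applied to the constant map with value $\mathbb R^n$ and the collection $\{V\}$, shows that $J(t)$ is a singleton at all but countably many of the times considered. Hence, for almost all $t$, $\dot V$ exists and equals $p^{\mathrm T}v$ for *every* $p\in\partial V(z(t))$.

If $V$ is not regular, $\dot V$ exists almost everywhere by (B), and (3) gives $\pm\dot V=V'(z(t);\pm v)\le V^\circ(z(t);\pm v)$. Thus $\dot V\in J(t)$, that is, $\dot V=p^{\mathrm T}v$ for *some* $p\in\partial V(z(t))$.

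In both cases, Theorem 1 permits the choice $q=\dot x(t)$ for almost all $t$, which yields the two assertions. ∎

## VII. Stability

A function on $\mathcal D$ is called *positive definite* if it vanishes at $0$ and is positive elsewhere. The stability notions are those of [4].

**Definition 5.** The inclusion (1) is *uniformly stable* at $0$ if, for each $\epsilon>0$, there is a $\delta>0$ such that all maximal solutions starting in $\overline{\mathrm B}(0,\delta)$, at any initial time, are complete and remain in $\overline{\mathrm B}(0,\epsilon)$.

The ball $\overline{\mathrm B}(0,c)$ is *uniformly attracted* if all maximal solutions starting in it are complete and, for each $\epsilon>0$, there is a $T_\epsilon$ such that they all satisfy $\|x(t)\|\le\epsilon$ for $t\ge t_0+T_\epsilon$.

A uniformly stable inclusion is *uniformly asymptotically stable* if $\overline{\mathrm B}(0,c)$ is uniformly attracted for some $c>0$, and *globally* so if this holds for all $c>0$. △

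The Lyapunov theorem of [4] for nonautonomous inclusions now follows from the classical argument (cf. [16, Thms. 4.8 and 4.9]), which is written out for completeness.

**Theorem 3.** *Let $0\in\mathcal D$, let $F$ be locally bounded with compact values, let (1) admit local solutions, and let $\mathcal U$ be as in Theorem 1. Let $V\in\operatorname{Lip}(\Omega,\mathbb R)$, and let $\underline W,\overline W,W:\mathcal D\to[0,\infty)$ be continuous, with $\underline W$ and $\overline W$ positive definite. Suppose that $\underline W(x)\le V(x,t)\le\overline W(x)$ on $\Omega$, and that*
$$
\dot{\overline V}_{\mathcal U}(x,t)\le-W(x)
$$
*for all $x\in\mathcal D$ and all $t$ outside a fixed null set. Then:*

*(a) The inclusion (1) is uniformly stable at $0$.*

*(b) If $W$ is positive definite, (1) is uniformly asymptotically stable at $0$.*

*(c) If $W$ is positive definite, $\mathcal D=\mathbb R^n$, and the sublevel sets of $\underline W$ are compact, (1) is globally uniformly asymptotically stable at $0$.*

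*Proof.* By Theorem 2 and (B), every solution satisfies
$$
\underline W(x(t))+\int_s^tW(x(\tau))\,\mathrm d\tau\le\overline W(x(s)),\qquad t_0\le s\le t<T. \tag{4}
$$

A maximal solution that stays in a compact set $K\subset\mathcal D$ is complete. Indeed, if $T<\infty$, then $F$ is bounded on $K\times[t_0,T]$, so $x$ is Lipschitz and has a limit in $K$ as $t\uparrow T$. A local solution starting from that limit at time $T$ would extend $x$.

Given $\epsilon>0$, small enough that $\overline{\mathrm B}(0,\epsilon)\subset\mathcal D$, select $\delta(\epsilon)\in(0,\epsilon)$ such that
$$
\max_{\|y\|\le\delta(\epsilon)}\overline W(y)<\min_{\|y\|=\epsilon}\underline W(y).
$$
By (4), a solution with $\|x(s)\|\le\delta(\epsilon)$ cannot reach the sphere of radius $\epsilon$ after time $s$. This proves (a).

For (b), fix one such $\epsilon_0$, and let $c:=\delta(\epsilon_0)$ and $K:=\overline{\mathrm B}(0,\epsilon_0)$. For (c), let $c>0$ be arbitrary and $K:=\{y\mid\underline W(y)\le M\}$. In both cases, $M$ denotes $\max_{\|y\|\le c}\overline W(y)$. By (4), maximal solutions starting in $\overline{\mathrm B}(0,c)$ stay in the compact set $K$, and hence are complete.

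Given a small $\epsilon>0$, select $m>0$ such that $W\ge m$ on the compact set $\{y\in K\mid\|y\|\ge\delta(\epsilon)\}$, and let $T_\epsilon>M/m$. If one of these solutions satisfied $\|x(t)\|\ge\delta(\epsilon)$ throughout $[t_0,t_0+T_\epsilon]$, then (4) would give $mT_\epsilon\le M$, a contradiction. Each of them therefore meets $\overline{\mathrm B}(0,\delta(\epsilon))$ by time $t_0+T_\epsilon$ and remains in $\overline{\mathrm B}(0,\epsilon)$ afterwards. ∎

## VIII. Conclusion

A curve can move in a direction deleted by a countable collection of locally Lipschitz, regular functions only at countably many times, because each such time is identified by a function in the collection, a rational slope, and a rational interval. This proves the reduction theorem of [4] in full generality without the differentiation theory of absolutely continuous functions.

That theory enters only in the applications, to differentiate a nonregular Lyapunov function along a solution and to integrate the decay estimate. The invariance and Matrosov theorems of [4] are not reproved here. Theorems 1 and 2 can replace their counterparts wherever those proofs invoke them.
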